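# Prediction with Missing Data: The Power of Adaptivity for Convex Losses and Dependent Patterns

Claude

*Autonomous unpublished manuscript*

Adaptive regression handles missing data by letting the coefficients of a linear model depend on the missingness pattern. Full adaptivity requires one model per pattern, so in practice the coefficients are restricted to polynomials of low degree $t$. We determine the worst-case cost of this restriction up to logarithms in $t$, with no dependence on the number of features or on their covariance. For every convex Lipschitz loss and independently missing features, degree $t$ comes within $\tilde O(B/t)$ of every fully adaptive rule of size $B$. For the squared loss the gap is $\tilde O(B^2/t^2)$, even when the pattern is a strongly dependent Markov random field. We also show that losing a further fraction $\delta$ of the entries costs an adaptive model only $\tilde O(\delta B)$, under arbitrary dependence between missingness indicators. The results assume data missing completely at random, with conditional missingness probabilities bounded away from 0 and 1. They follow from one new inequality, a dimension-free substitute for the matrix Chernoff bound.

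*Key words:* Missing data; Adaptive optimization; Polynomial decision rules; Matrix concentration.

---

## 1. Introduction

When records are incomplete, the best use of one feature depends on which other features are present. Bertsimas et al. (2021) therefore cast prediction with missing data as a two-stage problem: the pattern is revealed first, and the regression coefficients are chosen second. This leads to a hierarchy that runs from static and affine rules up to the fully adaptive rule, which consists of $2^d$ separate models.

The hierarchy is useful only if a low level is nearly as good as the top. Existing convergence guarantees deteriorate with the dimension or with the conditioning of the features. Yet many correlated features are exactly what makes adaptivity valuable. For the losses used in classification there is a further obstacle: the optimal coefficients have no closed form that one could expand.

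*Contributions and outline.* We prove that the level required depends on the size of the competing rule, and not on the dimension or the covariance.

- For every nonnegative convex Lipschitz loss, including the logistic, hinge and quantile losses, degree $t$ has excess risk $O(B\log^2t/t)$ under independent missingness (Theorem 3).
- For the squared loss, degree $t$ has excess risk $O(B^2\log^4t/t^2)$ when the pattern is a Markov random field of bounded degree. No decay of correlations is needed (Theorem 4).
- Both powers of $t$ are optimal (Proposition 1).
- Under arbitrary dependence between missingness indicators, the cost of additional random deletions is nearly linear in their rate (Theorem 2).

Our main technical contribution is Theorem 1, from which all the upper bounds follow. It shows that the dimension can be removed from a one-sided matrix concentration bound when the direction being tested depends on the pattern in a stable way.

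Section 2 describes the setting and earlier work. Section 3 presents the inequality, and Section 4 derives its consequences.

*Notation.* We write $[d]=\{1,\dots,d\}$. The target $Y$ and the features $X_1,\dots,X_d$ are square integrable, with $\mathbb E X_j^2\le1$. We view them as vectors in their span $\mathcal H\subset L^2$. The symbol $\|\cdot\|$ denotes the norm of $\mathcal H$ or the Euclidean norm. We let $Xw=\sum_jw_jX_j$ and $K_{ij}=\mathbb E[X_iX_j]$. The indicator $M_j$ equals 1 when $X_j$ is missing, and $S=\{j:M_j=0\}$. The restriction of a vector $w$ to a set $A$ is $w_A$. Unless stated otherwise, $C$ denotes constants that depend only on the parameter $a$ of Definition 2.

## 2. Motivating literature review

### 2.1. The adaptive hierarchy

Throughout, the data are missing completely at random: $M$ is independent of $(X,Y)$. A loss $\ell$ defines the functional $F(g)=\mathbb E\,\ell(Y,g)$ on $\mathcal H$. If $\ell$ is nonnegative, and convex and 1-Lipschitz in the prediction, then $F$ has the same three properties. From now on, expectations are over the pattern.

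**DEFINITION 1.** A *rule* assigns to each $S\subseteq[d]$ a vector $w(S)$ supported on $S$. Its *risk* is $R(w)=\mathbb E\,F(Xw(S))$. It has *degree $t$* if each $w_j$ equals $1-M_j$ times a polynomial of degree at most $t$ in $M$. We let $R_t$ be the infimum of the risk over rules of degree $t$.

Static and affine rules have degrees 0 and 1. Fitting a rule of degree $t$ is a convex problem with $O(d^{t+1})$ parameters. For Lipschitz losses, we say that a rule has *size at most* $B>0$ if
$$\mathbb E\|w(S)\|^2\le B^2,\qquad \mathbb E\|Xw(S)\|\le B,\qquad F(0)\le B .$$

**DEFINITION 2.** The pattern has *overlap* $a\in(0,1/2]$ if $a\le\mathbb P(M_j=1\mid M_{-j})\le1-a$ for all $j$.

Overlap allows strong, long-range dependence between the indicators.

### 2.2. Approximation guarantees

Fitting each pattern separately has a statistical cost that can be exponential in $d$ (Ayme et al. 2022). For polynomial rules and the squared loss, Bertsimas et al. (2024) bound the bias by $O(d^{t+1}/(t+1)^{3(t+1)})$, which grows with $d$ at every fixed degree.

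Two earlier works obtain polynomial rules from a Neumann series. Le Morvan et al. (2020) treat Gaussian data, with a rate governed by the extreme eigenvalues of the covariance. Hazan et al. (2015) treat convex Lipschitz losses. They assume that the data lie in a subspace and can be reconstructed from every pattern with a controlled condition number.

Ayme et al. (2023) identify static least squares with ridge regression, which gives a dimension-free description of the level $t=0$. Polynomial policies also have a longer history in multistage optimization (Bertsimas et al. 2011).

### 2.3. Where the dimension enters

At an optimal fit, the residual, or more generally the gradient of the loss, is nearly orthogonal to the observed features. The sensitivity of the fit to the pattern depends on its correlation with the *missing* features.

For independent missingness, the matrix Chernoff inequality (Tropp 2012) compares these two correlations in all directions at once, at the price of a term $\log d$. That term cannot be removed.

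**EXAMPLE 1.** Take $2^k$ mutually orthogonal groups of $k$ identical unit features, each missing independently with probability $1/2$. With probability at least $1-1/e$, some group is entirely missing. Its indicator $u$ satisfies $\|u\|^2=k$, whereas $u^\top(K+I)^{-1}u<1$.

In high dimension, there are thus directions that many features measure but no observed feature does. We will show that stable procedures rarely select them.

## 3. A dimension-free inequality for stable weights

**DEFINITION 3.** A map $\omega$ from subsets of $[d]$ to $\mathbb R^d$ is *$\kappa$-stable* if
$$\|\omega(U)-\omega(S)\|\le\kappa\,\|\omega(S)_{S\triangle U}\|\qquad\text{for all }S,U\subseteq[d].$$

In words, changing the status of features that carry little weight changes the weights little. For $\kappa\ge16$, let $L(\kappa)=\log\kappa\,\log\log\kappa$.

**THEOREM 1.** *Let the pattern have overlap $a$, and let $\omega$ be $\kappa$-stable with $\kappa\ge16$. For each $S$, let $u(S)\in\mathbb R^d$ vanish on $S$ and satisfy $|u_j(S)|\le|\omega_j(S)|$ for all $j$. Then*
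$$\mathbb E\|u\|^2\le C\,L(\kappa)\;\mathbb E\big[u^\top(K+I)^{-1}u\big]+\frac1\kappa\,\mathbb E\|\omega\|^2 .$$

The proof is in Appendix A, and the idea is as follows. Suppose that $u$ is large on many missing features, and restore any subset $A$ of them. By overlap, the resulting patterns together are exponentially more likely than the original one. By stability, the weights lead a short search back to $A$. If $u^\top(K+I)^{-1}u$ is small, that search has few possible outcomes. Few original patterns can then share a restored pattern, so they must be rare.

**REMARK 1.** The proof combines several known ideas.

- Definition 3 has the form of the hybrid argument of Bennett et al. (1997).
- Adding points and counting the ways to remove them goes back to Clarkson and Shor (1989). Our count was suggested by the sunflower bound of Fox et al. (2023).
- We use the tree rank of Ehrenfeucht and Haussler (1989), and bound it by a martingale argument as in Rakhlin et al. (2015).

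The new elements are the search guided by stable weights and a decomposition that sums over all scales with no loss in $d$.

## 4. Consequences for adaptive regression

### 4.1. The cost of additional missing data

Bertsimas et al. (2021) single out changes in missingness between training and deployment as an open problem. We treat one basic change. Let $S_\delta$ be obtained from $S$ by deleting each element independently with probability $\delta$.

Rescaling the surviving coefficients of a rule by $1/(1-\delta)$ guarantees an additional risk of only $O(B\sqrt\delta)$. Adapting to the new pattern gives a quadratically better guarantee.

**THEOREM 2.** *Let $F$ be nonnegative, convex and 1-Lipschitz, and let the pattern have overlap $a$. For every rule $w$ of size at most $B$ and every $0<\delta\le1/C$,*
$$\mathbb E\min_{\operatorname{supp}v\subseteq S_\delta}\Big\{F(Xv)+\frac{\delta}{2B}\|v\|^2\Big\}\le R(w)+CB\,\delta\log\frac1\delta .$$

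The rule on the left is pattern-by-pattern ridge estimation, which does not depend on the law of the pattern. The proof, in Appendix B, makes missing features available at a high price. The solution of this relaxed problem is stable, so Theorem 1 applies to it.

### 4.2. Arbitrary convex losses

**THEOREM 3.** *Let $F$ be nonnegative, convex and 1-Lipschitz. Let the features be missing independently, with probabilities in $[a,1-a]$. For every rule $w$ of size at most $B$ and every $t\ge C$,*
$$R_t\le R(w)+CB\,\frac{\log^2t}{t}.$$

*Proof.* Let $\delta=4\log t/t$. Apply Theorem 2 to $\frac12\big(F(g)+\|g\|/t\big)$, and let $w'$ be the minimizing rule. Then
$$\mathbb E\,F(Xw'(S_\delta))\le R(w)+CB\log^2t/t. \tag{1}$$
Comparison with $v=0$ gives $\|Xw'\|\le tB$ and $\|w'\|^2\le B^2/\delta\le tB^2$ for every pattern.

Define the rule $\bar w(S)=\mathbb E[w'(S_\delta)\mid S]$ and let $g=X\bar w$. By Jensen's inequality, $R(\bar w)$ is at most the left side of (1). It remains to approximate $\bar w$ by a rule of degree $t$.

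Write $s_j=1-M_j$, $p_j=\mathbb Es_j$, $q_j=1-p_j$ and $\chi_j=(s_j-p_j)/\sqrt{p_jq_j}$. The products $\chi_A=\prod_{j\in A}\chi_j$ form an orthonormal basis. Use primes for the corresponding objects for $S_\delta$, so that $p_j'=(1-\delta)p_j$. Then
$$\mathbb E[\chi_j'\mid S]=\rho_j\chi_j,\qquad \rho_j^2=\frac{p_j'q_j}{p_jq_j'}\le1-\delta .$$
By independence, conditioning on $S$ multiplies each coefficient of degree at least $t$ by at most $(1-\delta)^{t/2}\le t^{-2}$.

Write $\bar w_j=s_jv_j$ and $w_j'=s_j'v_j'$, where $v_j$ and $v_j'$ do not depend on coordinate $j$. Then $v_j=(1-\delta)\mathbb E[v_j'\mid S]$. Denoting coefficients by a subscript $A$, we obtain
$$\sum_{|A|>t}\|g_A\|^2\le\frac{B^2}{t^2},\qquad \sum_jp_j\sum_{|A|=t}v_{j,A}^2\le\frac{B^2}{t^3}. \tag{2}$$

Since $s_j=p_j+\sqrt{p_jq_j}\,\chi_j$,
$$g_A=\sum_{j\notin A}p_jv_{j,A}X_j+\sum_{j\in A}\sqrt{p_jq_j}\,v_{j,A\setminus j}X_j .$$
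Truncate every $v_j$ at degree $t$, and let $\tilde g$ be the prediction of the resulting rule. Its coefficients agree with those of $g$ for $|A|\le t$ and vanish for $|A|>t+1$. For $|A|=t+1$, only the second sum remains, and it has $t+1$ terms. By the Cauchy–Schwarz inequality and (2),
$$\big(\mathbb E\|\tilde g-g\|^2\big)^{1/2}\le\frac Bt+\Big(\frac{(t+1)B^2}{t^3}\Big)^{1/2}\le\frac{3B}t .$$
The result follows because $F$ is 1-Lipschitz. $\square$

**REMARK 2.** The proof does not use that $F$ is an expected loss. Theorem 3 applies to any two-stage stochastic program in which resources $X_j$ fail independently and the recourse $w$ incurs a nonnegative convex Lipschitz cost $F(Xw)$.

### 4.3. Dependent patterns

We say that the pattern is *Markov of degree $\Delta$* if there is a graph on $[d]$, of maximum degree $\Delta$, such that $\mathbb P(M_j=1\mid M_{-j})$ depends only on the neighbors of $j$. Examples include bursts of missing values in a time series, and Ising models on lattices at any positive temperature.

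**THEOREM 4.** *Let $F(g)=\|Y-g\|^2$. Let the pattern have overlap $a$ and be Markov of degree $\Delta$. If $\|Y\|\le B$ and the rule $w$ satisfies $\mathbb E\|w(S)\|^2\le B^2$, then for every $t\ge C$,*
$$R_t\le R(w)+CB^2\,\frac{\log^4t}{t^2},$$
*where $C$ depends only on $a$ and $\Delta$.*

The proof, in Appendix C, is constructive. It starts from the complete-data ridge coefficients and uses a Chebyshev iteration to remove weight from the missing features. Theorem 1 shows that the slowly converging directions carry almost no weight. It plays a role similar to that of the effective spectral gap in span program algorithms (Reichardt 2011).

**REMARK 3.** Features that are never missing, such as an intercept, can be included in Theorems 3 and 4, and their coefficients do not count in $\|w\|$. To see this, replace such a feature by $n$ copies masked by independent fair coins, and give each observed copy the coefficient $2w_0/n$. Apply the theorem and average over the coins, which increases neither the degree nor the risk. Then let $n\to\infty$.

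### 4.4. Optimality

**PROPOSITION 1.** *For every $t\ge0$, there are Gaussian data, with features missing independently with probability $1/2$, a rule $w$, and a number $B$ satisfying the size conditions of Theorems 3 and 4, such that*
$$R_t\ge R(w)+\frac{B}{8(t+2)}\quad\text{for the absolute loss},$$
$$R_t\ge R(w)+\frac{B^2}{11(t+2)^2}\quad\text{for the squared loss}.$$

The proof is in Appendix D. Some assumption on the pattern is also necessary.

**EXAMPLE 2.** Let $X_j=Y$ for all $j$, with $\|Y\|=1$, $d=b^n$ and $b\ge4$. Draw $N$ uniformly from $\{b,b^2,\dots,b^n\}$ and observe a uniformly random set of $N$ features. Averaging them has zero squared loss, with $B=1$.

By symmetrization, a rule of degree $t$ does no better than one with residual $p(N)Y$, where $p$ is a polynomial of degree at most $t+1$ and $p(0)=1$. The modulus of each root is strictly within a factor $\sqrt b$ of at most one value of $N$. Hence
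$$R_t\ge\Big(1-\frac{t+1}n\Big)\big(1-b^{-1/2}\big)^{2t+2},$$
which tends to 1 as $b,n\to\infty$.

### 4.5. Implications for research and practice

1. To reach excess risk $\varepsilon$, degree $\tilde O(B/\varepsilon)$ suffices in Theorem 3, and degree $\tilde O(B/\sqrt\varepsilon)$ in Theorem 4. For fixed $B$ and $\varepsilon$, the number of parameters is polynomial in $d$.
2. Collinearity affects these bounds only through the size of the competing rule.
3. Our results concern approximation error. Estimation error must be added in finite samples, and we have not optimized the constants.

## 5. Conclusion

Polynomial adaptivity approaches full adaptivity at a rate that is independent of the dimension and optimal up to logarithms. This holds for all nonnegative convex Lipschitz losses under independent missingness, and for least squares under Markov dependence. Both facts come from a single inequality for stable weights. We do not know the exact logarithmic factors, and our results do not cover informative missingness.

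## Appendix A: Proof of Theorem 1

Let $\alpha$ range over $\{2^i:i\in\mathbb Z\}$ and $\sigma$ over $\{\pm1\}$. Define
$$V(S)=V_{\alpha,\sigma}(S)=\{j\notin S:\ \alpha\le\sigma u_j(S)<2\alpha,\ \ |\omega_j(S)|\le\kappa\alpha\}.$$
A coordinate in none of these sets satisfies $|u_j|\le2|\omega_j|/\kappa$. Therefore
$$\|u\|^2\le\sum_{\alpha,\sigma}4\alpha^2|V_{\alpha,\sigma}|+4\kappa^{-2}\|\omega\|^2. \tag{3}$$
Fix $\alpha$ and $\sigma$. Call a pair $A\subseteq U$ *admissible* if $A\subseteq V(S)$, where $S=U\setminus A$.

**Step 1: A short search recovers $A$ from $U$.** Let $\eta=\alpha/(4\kappa)$ and $U_0=U$. In round $r$, consider in increasing order the indices $j\in U_r$ that have not yet been queried and satisfy $|\omega_j(U_r)|\ge\eta$. For each of them, ask whether $j\in A$. Remove the indices answered "yes" to obtain $U_{r+1}$. Stop after a round with no "yes".

Suppose that $(U,A)$ is admissible, and let $D=D_r=U_r\setminus S$. No element of $D$ was queried in an earlier round. Split $D$ into the set $D^+$ found in round $r$ and the remainder $D^-$, on which $|\omega_j(U_r)|<\eta$. The set $T=S\cup D^+=U_r\setminus D^-$ satisfies, by stability,
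$$\|\omega(T)-\omega(U_r)\|\le\kappa\eta\sqrt{|D^-|},\qquad\|\omega(T)-\omega(S)\|\le\kappa^2\alpha\sqrt{|D^+|}.$$
Since $|\omega_j(S)|\ge|u_j(S)|\ge\alpha$ on $D$,
$$\alpha\sqrt{|D^-|}\le\|\omega(S)_{D^-}\|\le(1+\kappa)\eta\sqrt{|D^-|}+\kappa^2\alpha\sqrt{|D^+|}.$$
As $(1+\kappa)\eta\le\alpha/2$, this gives $|D|\le5\kappa^4|D^+|$. Hence the search finds all of $A$, and $\sum_r|D_r|\le5\kappa^4|A|$.

An index queried in round $r$ satisfies $|\omega_j(S)|\ge\eta/2$ or $|\omega_j(U_r)-\omega_j(S)|\ge\eta/2$. Stability gives $\|\omega(U_r)-\omega(S)\|^2\le\kappa^4\alpha^2|D_r|$, so at most $64\kappa^6|D_r|$ indices are of the second kind. The total number of queries is therefore at most
$$N_\alpha(S)=321\,\kappa^{10}\,\big|\{j:|\omega_j(S)|\ge\alpha/(8\kappa)\}\big|.$$
Summing a geometric series for each $j$, and using $\kappa\ge16$,
$$\sum_\alpha\alpha^2N_\alpha(S)\le\kappa^{16}\|\omega(S)\|^2. \tag{4}$$

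**Step 2: A decomposition across scales.** Let $\Lambda\ge2$ be a power of two, to be chosen later. Set
$$G=\big(2(K+I)^{-1}+\Lambda^{-1}I\big)^{-1},\qquad P=G^{1/2},\qquad z=z(S)=P^{-1}u(S).$$
We have $G\preceq(K+I)/2$ and $G\preceq\Lambda I$. Consequently,
$$G_{jj}\le1,\qquad\sum_iG_{ij}^2\le\Lambda,\qquad\|z\|^2=2u^\top(K+I)^{-1}u+\|u\|^2/\Lambda. \tag{5}$$

For $\mu>0$, let $r_\mu$ attain
$$f(\mu)=\min_r\ \|z-r\|^2+\tfrac\mu2\|Pr\|_4^4,$$
and put $e_\mu=\mu\|Pr_\mu\|_4^4$. Note that $0\le f\le\|z\|^2$. The optimality condition is $z-r_\mu=\mu P(Pr_\mu)^3$, with the cube taken entrywise. By strong convexity, for $\nu<\mu$,
$$f(\mu)-f(\nu)\ge\|r_\mu-r_\nu\|^2+\tfrac12(1-\nu/\mu)\,e_\mu. \tag{6}$$

At scale $\alpha$, take $\mu=\alpha^{-2}$ and $\nu=\mu/\Lambda^2$. Define $k=k_\alpha(S)$ by
$$\alpha^2k=e_\nu+\|r_\nu-r_\mu\|^2+e_\mu .$$
With $b=\nu(Pr_\nu)^3$, $y=r_\nu-r_\mu$ and $r=r_\mu$, we have $z=Pb+y+r$ and
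$$\|b\|_{4/3}\le\alpha k^{3/4}\Lambda^{-1/2},\qquad\|y\|\le\alpha k^{1/2},\qquad\|Pr\|_4\le\alpha k^{1/4}. \tag{7}$$
The first bound uses $\|b\|_{4/3}^{4/3}=\nu^{1/3}e_\nu$.

As $\alpha$ varies, both $\mu$ and $\nu$ range over the powers of 4. Summing (6) over the pairs $(\mu/4,\mu)$ gives $\sum_\mu e_\mu\le\frac83\|z\|^2$. Summing it over the pairs $(\mu/\Lambda^2,\mu)$ gives $\sum_\alpha\|y\|^2\le\|z\|^2\log_2\Lambda$. Thus
$$\sum_\alpha\alpha^2k_\alpha(S)\le(6+\log_2\Lambda)\,\|z(S)\|^2. \tag{8}$$

**Step 3: The search has few outcomes.** Define the *rank* of a finite rooted binary tree recursively. A leaf has rank 0. Any other node has the largest rank of its children, increased by one if it has two children of equal rank. For $0<\beta\le1$, a tree of rank at most $\rho$ satisfies
$$\sum_{\text{leaves}}(1+\beta)^{-\text{depth}}\le\beta^{-\rho}. \tag{9}$$
This follows by induction, because at most one child has rank $\rho$ and $\beta^{-\rho}+\beta^{1-\rho}=(1+\beta)\beta^{-\rho}$.

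Fix $U$ and $k\ge0$. Take any nonempty family of admissible sets $A$ with $k_\alpha(U\setminus A)\le k$. Their answer sequences in Step 1 form a binary tree, with one leaf for each $A$. We claim that its rank $\rho$ is at most $C_0k$, for an absolute constant $C_0$.

From a node of rank at least $i\ge1$, one can descend to a node with two children of rank at least $i-1$. Do this $\rho$ times, each time choosing the child by a fair sign $\epsilon_\tau$, with $+1$ for "yes". Then descend to any leaf, and let $S$ be its pattern.

The indices $j_1,\dots,j_\rho$ queried at these branch points are distinct, and each is determined by the earlier signs. Put $W=\sum_\tau\epsilon_\tau P_{\cdot j_\tau}$, where $P_{\cdot j}$ is column $j$ of $P$. A "yes" implies $\sigma u_{j_\tau}(S)\ge\alpha$. A "no" implies $j_\tau\in S$, so that $u_{j_\tau}(S)=0$. Taking expectations over the signs,
$$\frac{\alpha\rho}2\le\mathbb E\sum_\tau\epsilon_\tau\sigma u_{j_\tau}(S)\le\mathbb E\,|\langle z(S),W\rangle|. \tag{10}$$

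By (5), $\mathbb E\|W\|^2\le\rho$. Burkholder's (1973) inequality bounds the fourth moment of a martingale started at zero by an absolute constant times the second moment of its quadratic variation. Together with (5), it gives
$$\mathbb E\|PW\|_4^4\le C\,\mathbb E\sum_i\Big(\sum_\tau G_{ij_\tau}^2\Big)^2\le C\Lambda\,\mathbb E\sum_\tau\sum_iG_{ij_\tau}^2\le C\Lambda^2\rho .$$
By Hölder's inequality,
$$|\langle z,W\rangle|\le\|b\|_{4/3}\|PW\|_4+\|y\|\,\|W\|+\rho^{3/4}\|Pr\|_4 .$$
The bounds (7) hold at every leaf, so (10) yields
$$\rho/2\le Ck^{3/4}\rho^{1/4}+k^{1/2}\rho^{1/2}+k^{1/4}\rho^{3/4}.$$
This proves the claim.

**Step 4: Change of measure.** Let $\beta=a\kappa^{-19}$ and $h(S)=\lfloor C_0k_\alpha(S)\rfloor$. For an admissible pair whose search makes $n$ queries, define
$$Q(U,A)=\beta^{2h(U\setminus A)}\Big(\frac{1-\beta}{1+\beta}\Big)^n .$$
We claim that $\sum_AQ(U,A)\le1$ for every $U$. If the search from $U$ makes no query, the only admissible set is $A=\emptyset$. Otherwise $n\ge1$ for every admissible $A$. By Step 3, the sets with $h(U\setminus A)=i$ form a tree of rank at most $i$. By (9), they contribute at most $(1-\beta)\beta^i$, and these contributions sum to 1.

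Overlap gives $\mathbb P(S\cup A)\ge a^{|A|}\mathbb P(S)$ whenever $A\cap S=\emptyset$. Also $(1-\beta)/(1+\beta)\ge e^{-3\beta}$. Hence
$$1\ge\sum_S\sum_{A\subseteq V(S)}\mathbb P(S\cup A)\,Q(S\cup A,A)\ge\mathbb E\Big[(1+a)^{|V(S)|}\,\beta^{2h(S)}\,e^{-3\beta N_\alpha(S)}\Big].$$
By Jensen's inequality and $\log(1+a)\ge a/2$,
$$\frac a2\,\mathbb E|V_{\alpha,\sigma}|\le2C_0\log(1/\beta)\,\mathbb Ek_\alpha+3\beta\,\mathbb EN_\alpha .$$
Substitute this into (3), and use (4) and (8). Since $48\kappa^{-3}+4\kappa^{-2}\le1/(2\kappa)$,
$$\mathbb E\|u\|^2\le C'\log\kappa\,\log\Lambda\;\mathbb E\|z\|^2+\frac1{2\kappa}\,\mathbb E\|\omega\|^2,$$
where $C'$ depends only on $a$.

Choose the smallest power of two $\Lambda\ge2$ with $C'\log\kappa\,\log\Lambda\le\Lambda/2$. Then $\log\Lambda\le C\log\log\kappa$. Insert the expression (5) for $\|z\|^2$, and move the term in $\mathbb E\|u\|^2$ to the left side. $\square$

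## Appendix B: Proof of Theorem 2

Let $\theta=-\log(1-\delta)\le2\delta$. For $s\in[0,\theta]$, let $S^s$ retain each element of $S$ independently with probability $e^{-s}$. Then $S^\theta$ has the law of $S_\delta$, and every $S^s$ has overlap $a/2$.

**Step 1: A stable relaxation.** For $0<\lambda\le1/B$ and $\gamma\ge16$, let $v(S)$ be the unique minimizer in
$$J(S)=\min_{v\in\mathbb R^d}\ F(Xv)+\frac\lambda2\|v_S\|^2+\frac{\gamma\lambda}2\|v_{S^c}\|^2. \tag{11}$$
Comparison with $v=0$ gives $\lambda^2\|v_S\|^2\le2\lambda F(0)\le2$.

By optimality, there is $z\in-\partial F(Xv)$ with $\langle z,X_j\rangle=\lambda v_j$ on $S$ and $\langle z,X_j\rangle=\gamma\lambda v_j$ off $S$. Since $F$ is 1-Lipschitz, $\|z\|\le1$.

The objective for any other pattern $U$ is $\lambda$-strongly convex. At $v(S)$, it has a subgradient of norm $(\gamma-1)\lambda\|v(S)_{S\triangle U}\|$. Hence $\omega=\gamma\lambda v$ is $\gamma$-stable.

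Let $u$ equal $\omega$ off $S$ and zero on $S$. For every $b\in\mathbb R^d$,
$$u^\top b=\langle z,Xb\rangle-\lambda v_S^\top b_S\le\sqrt3\,\big(b^\top(K+I)b\big)^{1/2}.$$
Thus $u^\top(K+I)^{-1}u\le3$. Moreover, $\|\omega\|^2\le\|u\|^2+2\gamma^2$. Theorem 1 with $\kappa=\gamma^2$ now gives
$$\mathbb E\|u(S^s)\|^2\le CL(\gamma). \tag{12}$$

**Step 2: The derivative in the deletion rate.** Let $j\in S$, and write $x=v_j(S\setminus j)$ and $x'=v_j(S)$. At $v(S\setminus j)$, the objective for $S$ has a subgradient supported on coordinate $j$, with value $-(\gamma-1)\lambda x$. Therefore
$$J(S\setminus j)-J(S)\le(\gamma-1)\lambda\Big(\frac{x^2}2+x(x'-x)\Big)\le|u_j(S\setminus j)|\,|v_j(S)|. \tag{13}$$

Put $\Phi(s,\lambda)=\mathbb E\,J(S^s)$. The minimizer in (11) is unique and continuous in the parameters. Hence $\Phi$ is continuously differentiable, and $\partial_\lambda\Phi\ge\frac12\mathbb E\|v\|^2$.

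Each observed element is deleted at unit rate, so
$$\partial_s\Phi=\mathbb E\sum_{j\in S^s}\big(J(S^s\setminus j)-J(S^s)\big).$$
By overlap, $\mathbb E\sum_{j\in S^s}u_j(S^s\setminus j)^2\le(2/a)\,\mathbb E\|u(S^s)\|^2$. Combining this with (12), (13) and the Cauchy–Schwarz inequality,
$$\partial_s\Phi\le\Gamma\sqrt{2\,\partial_\lambda\Phi}\le\Gamma\Big(B+\frac{\partial_\lambda\Phi}B\Big),\qquad\text{where }\Gamma=C\sqrt{L(\gamma)}\ge1 .$$

Take $\gamma=\delta^{-3}$ and $\lambda(s)=\big(\delta+\Gamma(\theta-s)\big)/B$. For small $\delta$, we have $\lambda(s)\le1/B$. Along this path, $\frac d{ds}\Phi(s,\lambda(s))\le\Gamma B$. Using $w(S)$ as a candidate in (11) gives $\Phi(0,\lambda)\le R(w)+\lambda B^2/2$. Hence
$$\Phi(\theta,\delta/B)\le R(w)+C\Gamma\delta B. \tag{14}$$

**Step 3: Removing the relaxation.** Keep $\lambda=\delta/B$ and let $\gamma\to\infty$. The minimizers in (11) stay bounded, and their missing coordinates tend to zero. So $J(S)$ increases to the minimum over vectors supported on $S$.

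Since $\partial_\gamma J=\|u\|^2/(2\lambda\gamma^2)$, the bound (12) shows that the expected increase is at most
$$\frac{CB}\delta\int_{\delta^{-3}}^\infty\frac{L(\gamma)}{\gamma^2}\,d\gamma\le CB\delta .$$
Add this to (14), and use $\Gamma\le C\log(1/\delta)$. $\square$

## Appendix C: Proof of Theorem 4

Constants may now depend on $\Delta$. We construct a rule of degree $t+\Delta$. Replacing $t$ by $t-\Delta$ then gives the theorem.

**Step 1: A polynomial iteration.** Let $\tau=(4\log t/t)^2$ and $n=\lfloor t/2\rfloor$. With $T_k$ denoting the Chebyshev polynomials, define
$$p(x)=T_n\Big(\frac{1+\tau-2x}{1-\tau}\Big)^2\Big/\,T_n\Big(\frac{1+\tau}{1-\tau}\Big)^2 .$$
Then $p(0)=1$ and $0\le p\le1$ on $[0,1]$. The denominator is at least $\frac14e^{4n\sqrt\tau}$, so $p\le t^{-6}$ on $[\tau,1]$ for large $t$.

Let $C_1\ge1$ be the constant of Theorem 1, and set $\lambda=2C_1L(t^9)\tau$. For large $t$,
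$$t^{-2}\le\lambda\le C\log^4t/t^2\le1 .$$
Define
$$N=(K+\lambda I)^{-1/2},\qquad \xi_0=N\big(\langle X_j,Y\rangle\big)_{j},\qquad A=\lambda N\operatorname{diag}(M)N .$$
We have $\|\xi_0\|\le\|Y\|\le B$ and $0\preceq A\preceq I$. For $v=N\xi$,
$$\|Y-Xv\|^2+\lambda\|v\|^2=\|Y\|^2-\|\xi_0\|^2+\|\xi-\xi_0\|^2,$$
and $v$ is supported on $S$ exactly when $A\xi=0$.

Take $\xi=p(A)\xi_0$. Then $v=N\xi$ is a polynomial of degree at most $t$ in $M$. Moreover, $\|\xi-\xi_0\|$ is at most the distance from $\xi_0$ to $\ker A$. Comparing with $w(S)$ and with 0 gives
$$\mathbb E\|Y-Xv\|^2\le\min\{R(w)+\lambda B^2,\ B^2\}. \tag{15}$$
The vector $v$ is not yet a rule, because $u=\operatorname{diag}(M)v$ need not vanish.

**Step 2: The weight on missing features is negligible.** Let $H=I-2A$, and define
$$v^{(k)}=NT_k(H)\xi_0,\qquad\omega_j=\Big(2\sum_{k=0}^t\big(v_j^{(k)}\big)^2\Big)^{1/2}.$$
Write $p(x)=\sum_kc_kT_k(1-2x)$. Orthogonality of the Chebyshev polynomials and $|p|\le1$ give $\sum_kc_k^2\le2$. Hence $|u_j|\le\omega_j$. Also $\|\omega\|^2\le2(t+1)B^2/\lambda\le4t^3B^2$.

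To check stability, let $H'$ correspond to another pattern $S'$. The Chebyshev recurrence gives
$$T_k(H')-T_k(H)=U_{k-1}(H')(H'-H)+2\sum_{i=1}^{k-1}U_{k-1-i}(H')(H'-H)T_i(H),$$
where the polynomials $U_i$ of the second kind satisfy $|U_i|\le i+1$ on $[-1,1]$. Since $\lambda\|N\|^2\le1$,
$$\|v^{(k)}(S')-v^{(k)}(S)\|\le4t\sum_{i<k}\|v^{(i)}(S)_{S\triangle S'}\|.$$
Squaring and summing over $k$ shows that $\omega$ is $4t^2$-stable.

Next, $\lambda\|u\|^2=\xi^\top A\xi$ and $\lambda Nu=A\xi$. Splitting the spectrum of $A$ at $\tau$,
$$u^\top(K+I)^{-1}u\le\|Nu\|^2=\frac{\|A\xi\|^2}{\lambda^2}\le\frac\tau\lambda\|u\|^2+t^{-8}B^2 .$$
Apply Theorem 1 with $\kappa=t^9$. By the choice of $\lambda$, the term $\mathbb E\|u\|^2$ appears on the right with coefficient $1/2$. It follows that
$$\mathbb E\|u\|^2\le Ct^{-6}B^2. \tag{16}$$

**Step 3: An unbiased correction.** Discarding $u$ could change the prediction substantially, since $K$ may have large eigenvalues. We move its weight to observed features instead.

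Write $u_j=M_jf_j$, where $f_j$ is $v_j$ evaluated at $M_j=1$. The odds
$$o_j=\frac{\mathbb P(M_j=1\mid M_{-j})}{\mathbb P(M_j=0\mid M_{-j})}$$
depend on at most $\Delta$ indicators. Hence $\tilde w_j=(1-M_j)(v_j+o_jf_j)$ defines a rule of degree $t+\Delta$. The difference
$$\zeta_j=v_j-\tilde w_j=\big(M_j-(1-M_j)o_j\big)f_j$$
satisfies $\mathbb E[\zeta_j\mid M_{-j}]=0$ and $\mathbb E\zeta_j^2\le\mathbb Eu_j^2/a$.

Partition the graph into $\Delta+1$ independent sets. Fix one of them, $\mathcal J$, and condition on the indicators outside it. The indicators in $\mathcal J$ are then independent, and their odds are constants.

For $j\in\mathcal J$, expand $\zeta_j$ in the corresponding orthonormal product basis. Only sets that contain $j$ and have at most $t+1$ elements occur. Each coefficient of $\sum_{j\in\mathcal J}\zeta_jX_j$ thus has at most $t+1$ terms, so
$$\mathbb E\Big\|\sum_{j\in\mathcal J}\zeta_jX_j\Big\|^2\le(t+1)\sum_{j\in\mathcal J}\mathbb E\zeta_j^2 .$$
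Summing over the $\Delta+1$ sets and using (16) gives $\mathbb E\|X\zeta\|^2\le Ct^{-5}B^2$. Together with (15), this yields
$$R(\tilde w)\le R(w)+\lambda B^2+Ct^{-5/2}B^2 .\qquad\square$$

## Appendix D: Proof of Proposition 1

Let $m=2(t+2)$ and $n=4m-1$. Consider the $b$-ary tree of depth $n$, with an independent standard Gaussian variable $e_x$ at each node $x$. Write $|x|$ for the depth of $x$ and $x^-$ for its parent. With $c=\sqrt{2/b}$, define
$$Y=e_{\rm root},\qquad X_x=\frac{e_x-c\,e_{x^-}}{\sqrt{1+c^2}}\quad(x\ne\text{root}).$$
We let $b\to\infty$ with $t$ fixed. For Gaussian data, the expected absolute loss of $g\in\mathcal H$ equals $\sqrt{2/\pi}\,\|Y-g\|$.

*Rules of degree $t$.* Let $\pi_x$ indicate that all features on the path from the root to $x$ are observed, and put
$$Z=\sum_xc^{|x|}\pi_xe_x .$$
The vector $Z$ is orthogonal to every observed feature, and $\langle Z,Y\rangle=1$. The residual $r=Y-Xw$ of any rule therefore satisfies $\langle Z,r\rangle=1$.

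If the rule has degree $t$, then $r$ has degree at most $t+1$ in $M$. Hence $\mathbb E\langle Z',r\rangle=1$, where $Z'$ is the projection of $Z$ onto degrees at most $t+1$.

For $|x|=k$, the function $\pi_x$ has $2^k$ nonzero coefficients, all equal to $2^{-k}$. It follows that
$$\mathbb E\|Z'\|^2=\sum_{k=0}^n\mathbb P\big(\mathrm{Bin}(k,\tfrac12)\le t+1\big)\le m,$$
because the infinite sum is the expected waiting time for $t+2$ heads. Thus $\mathbb E\|r\|^2\ge1/m$.

For the absolute loss we need a first moment. The quantity $\|Z'\|^2-1$ is an average of $b$ independent terms, each bounded in terms of $t$ alone. Hence $\mathbb E(\|Z'\|-\sqrt m)_+^2\to0$. Hypercontractivity on the uniform cube (O'Donnell 2014) gives $(\mathbb E\|r\|^2)^{1/2}\le3^{t+1}\mathbb E\|r\|$ for Hilbert-valued polynomials of degree at most $t+1$. Therefore
$$1\le\mathbb E\big[\|Z'\|\,\|r\|\big]\le\big(\sqrt m+o(1)\big)\,\mathbb E\|r\|,$$
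uniformly over rules of degree $t$.

*A fully adaptive rule.* With probability $1-o(1)$, every internal node has between $(1-b^{-1/3})b/2$ and $(1+b^{-1/3})b/2$ observed children. Off this event, set $w=0$.

On this event, send a unit flow $f$ from the root, splitting it equally among observed children. At every node of depth $k$ that it reaches, $f_x=(1+o(1))c^{2k}$. The vectors
$$U_k=c^{-k}\sum_{|x|=k}f_xe_x$$
are orthogonal, have norm $1+o(1)$, and satisfy $U_0=Y$. By conservation of flow,
$$U_k-U_{k-1}=c^{-k}\sqrt{1+c^2}\sum_{|x|=k}f_xX_x .$$
This combination uses only observed features of depth $k$, and its coefficient vector has norm $1+o(1)$. Define $w$ by
$$Xw=-\sum_{k=1}^n\Big(1-\frac k{n+1}\Big)(U_k-U_{k-1}).$$
Its residual is $\frac1{n+1}\sum_{k=0}^nU_k$, which has squared norm $(1+o(1))/(4m)$. Its coefficients satisfy $\|w\|^2\le(1+o(1))\,4m/3$. For large $b$, all the size conditions hold with $B=\sqrt{2m}$.

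Up to $o(1)$, the gap $R_t-R(w)$ is therefore at least
$$\frac{1}{\sqrt{2\pi m}}=\frac{B}{4\sqrt\pi\,(t+2)}\quad\text{for the absolute loss},$$
$$\frac3{4m}=\frac{3B^2}{32(t+2)^2}\quad\text{for the squared loss}.$$
Both exceed the stated bounds, so a sufficiently large $b$ completes the proof. $\square$
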